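# Characterization of Bayes Optimality of Threshold Methods for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold method for ordinal regression minimizes a surrogate risk over a real-valued score and then cuts the score into labels. The logistic and exponential versions were known to attain the Bayes error when the data follow a logit model matched to the surrogate. We replace these parametric assumptions by necessary and sufficient conditions. A smooth all-threshold loss is consistent for all submodular task losses if and only if the conditional label distributions are totally ordered by stochastic dominance. It is consistent for all single-crossing task losses, which include the zero-one loss, if and only if they are totally ordered by likelihood ratio. For positive conditional probabilities, the second equivalence also holds for immediate-threshold losses with ordered bias parameters, and it fails without that order constraint. Among convex non-increasing margin functions, these conclusions hold exactly for the differentiable ones with negative slope at zero. For all-threshold losses we also bound the excess error under arbitrary data distributions, with a sharp misspecification constant in the logistic case.

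## 1 Introduction

*Ordinal regression* (OR) is the prediction of a label from a finite ordered scale, such as a rating or an age group. A *threshold method* learns a *one-dimensional transformation* (1DT) of the explanatory variable and divides the real line into consecutive intervals, one per label. The 1DT is usually trained with an *all-threshold* (AT) or *immediate-threshold* (IT) loss (Rennie and Srebro, 2005; Chu and Keerthi, 2005; Lin and Li, 2006; Cao et al., 2020).

Such a method can miss the Bayes error even with unlimited data and an unrestricted 1DT. Yamasaki and Tanaka (2024) asked when this happens. Their Theorem 2 proves Bayes optimality of the Logistic- and Exponential-AT losses under the cumulative logit (CL) model. Their Theorem 5 does so for the two corresponding IT losses and the zero-one task under the adjacent categories logit (ACL) model. They conjectured that similar losses remain good on similarly shaped unimodal data.

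We show that exact optimality holds on nonparametric classes of distributions and for all smooth losses of this kind. Neither the classes nor the smoothness requirement can be relaxed. The deciding property is an order *between* the conditional distributions, and unimodality is neither necessary nor sufficient.

Section 2 gives the setting and reviews earlier work. Section 3 characterizes the data (Theorems 1 and 4) and the losses (Theorem 6), bounds the error for arbitrary data (Theorems 2 and 3), and examines the order constraint (Theorem 5). Section 4 compares the results with published simulations, and Section 5 concludes. The theorems are proved in Appendix A.

## 2 Preparation

### 2.1 Formulation of Ordinal Regression Tasks and Ordinal Data

#### 2.1.1 Ordinal Regression Tasks

Let $(X,Y)$ take values in $\mathbb R^d\times[K]$, where $[K]=\{1,\dots,K\}$ and $K\ge3$. Write $p(x)=(\Pr(Y=y\mid X=x))_{y\in[K]}$. A task is given by a loss $\ell:[K]^2\to[0,\infty)$.

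A *Bayes label* of a probability mass function (PMF) $p$ is a minimizer over $k$ of $\sum_yp_y\ell(k,y)$. A *Bayes classifier* selects a Bayes label of $p(X)$ almost surely (a.s.). Its risk is the *Bayes error*.

For $k<l$ put $g_{kl}(y)=\ell(k,y)-\ell(l,y)$. We use two classes of tasks.

- The loss $\ell$ is *submodular* if every $g_{kl}$ is non-decreasing. Examples are $\ell_{\rm ab}(k,y)=|k-y|$, $\ell_{\rm sq}(k,y)=(k-y)^2$, and the *pinball losses* $\ell_\theta(k,y)=\theta(k-y)_++(1-\theta)(y-k)_+$ with $0<\theta<1$.
- The loss $\ell$ is *single-crossing* if there are no $k<l$ and $y<y'$ with $g_{kl}(y)>0>g_{kl}(y')$. This class contains the submodular losses and all non-decreasing functions of $|k-y|$, such as $\ell_{\rm zo}(k,y)=\mathbb 1(k\ne y)$. It also contains the *weighted zero-one losses* $c_y\mathbb 1(k\ne y)$ with $c_y\ge0$.

#### 2.1.2 Ordinal Data

For a PMF $p$ and $k\in[K-1]$, let $\eta_k(p)=\sum_{y>k}p_y$. The mean of $p$ is $\mu(p)=1+\sum_k\eta_k(p)$. We write

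- $p\preceq p'$ if $\eta_k(p)\le\eta_k(p')$ for all $k$, and $p\ll p'$ if all these inequalities are strict;
- $p\preceq_{\rm lr}p'$ if $p_ip'_j\ge p_jp'_i$ for all $i<j$ (the likelihood-ratio, or LR, order).

The LR order implies $\preceq$, because

$$
\eta_k(p')-\eta_k(p)=\sum_{i\le k<j}(p_ip'_j-p_jp'_i).\tag{1}
$$

Let $X'$ be an independent copy of $X$.

**Definition 1.** The data are *stochastically ordered*, *strictly stochastically ordered*, or *LR-ordered* if $p(X)$ and $p(X')$ are a.s. either equal or comparable under $\preceq$, $\ll$, or $\preceq_{\rm lr}$, respectively. They are *positive* if every $p_y(X)$ is a.s. positive.

For a single task we use a condition that places no restriction on points with the same Bayes label.

**Definition 2.** The data are *$\ell$-ordered* if there is a Bayes classifier $f^*$ such that, a.s., $f^*(X)<f^*(X')$ implies $p(X)\preceq p(X')$ and $p(X)\ne p(X')$. They are *strictly $\ell$-ordered* if it implies $p(X)\ll p(X')$.

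To give examples, let $h_{\rm thr}(u;t)=1+\sum_{k=1}^{K-1}\mathbb 1(u\ge t_k)$, and suppose that

$$
Y=h_{\rm thr}(\tilde a(X)+\xi;\tilde b),\qquad \tilde b_1<\dots<\tilde b_{K-1},\tag{2}
$$

with $\xi$ independent of $X$. These data are stochastically ordered for every noise distribution, and strictly so if $\xi$ has full support.

If $\xi$ has a positive log-concave density $f$, the data are positive and LR-ordered. To see this, integrate $f(z-u)f(z'-u')\ge f(z'-u)f(z-u')$, valid for $z<z'$ and $u<u'$, over two label intervals. Logistic noise gives the CL model.

The ACL model has $p_y(x)\propto c_ye^{y\tilde a(x)}$ with arbitrary $c_y>0$. It is positive and LR-ordered, although its PMFs can have many local maxima.

### 2.2 Formulation of Threshold Methods

Throughout, $\varphi:\mathbb R\to[0,\infty)$ is convex. The AT and IT losses are, respectively,

$$
\phi(u,b,y)=\sum_{k<y}\varphi(u-b_k)+\sum_{k=y}^{K-1}\varphi(b_k-u),
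$$

$$
\phi(u,b,y)=\mathbb 1(y>1)\,\varphi(u-b_{y-1})+\mathbb 1(y<K)\,\varphi(b_y-u).
$$

Except in Theorem 5, the bias vector $b$ lies in the ordered class $\mathcal B=\{b:0=b_1\le\dots\le b_{K-1}\}$.

Let $C_b(u,p)=\sum_yp_y\phi(u,b,y)$. The surrogate risk of a measurable 1DT $a:\mathbb R^d\to\mathbb R$ is $R(a,b)=\mathbb E[C_b(a(X),p(X))]$. Its infimum over all $a$ and $b\in\mathcal B$ is denoted $R^*$. For a pair of finite risk, the suboptimality of the 1DT *for the given $b$* is

$$
\varepsilon(a,b)=\mathbb E\big[C_b(a(X),p(X))-\inf_uC_b(u,p(X))\big]\le R(a,b)-R^*.
$$

The inequality holds because near-minimizers in $u$ can be chosen measurably among the rationals.

As in Yamasaki and Tanaka (2024), the thresholds are fitted to the task after the 1DT is learned. The *excess error* of $a$ is therefore

$$
\mathcal E_\ell(a)=\inf_t\mathbb E[\ell(h_{\rm thr}(a(X);t),Y)]-\min_f\mathbb E[\ell(f(X),Y)].
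$$

Every non-decreasing $h:\mathbb R\to[K]$ is a pointwise limit of threshold labelings. The infimum may thus be taken over all such $h$.

**Definition 3.** The method is *$\ell$-consistent* for the data if $\mathcal E_\ell(a_n)\to0$ whenever $R(a_n,b^{(n)})\to R^*$.

In particular, every minimizer of $R$ then has zero excess error. The definition also covers data for which no minimizer exists.

### 2.3 Research Objectives of This Work and Related Works

Our objective is to determine the data and the losses for which Definition 3 holds.

Pedregosa et al. (2017) characterize consistency of AT and IT losses when the $K-1$ scores may vary separately with $x$. For a shared 1DT, their Section 4 treats logistic losses under a proportional-odds condition. Yamasaki (2023) and Yamasaki and Tanaka (2024) give the model-based results described above. The latter paper also proves that the Squared-AT loss is optimal for $\ell_{\rm sq}$ on all data, and that piecewise-linear losses can merge distinct conditional distributions. These are the strongest Bayes-optimality results we know for AT and IT losses with a shared 1DT. Khurana et al. (2025) address a different question: they construct a one-dimensional differentiable surrogate tailored to a given orderable task.

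Our order conditions are classical. Monotone Bayes rules go back to Karlin and Rubin (1956); see also Milgrom and Shannon (1994). Clémençon et al. (2013) link the LR order to the existence of an optimal score in multipartite ranking, and Uematsu and Lee (2015) relate optimal ranking scores to population solutions of OR methods. Stochastically ordered data correspond to the distributional index models of Henzi et al. (2023). Their consistency theorem assumes that the index is estimated consistently up to an increasing map, whereas we must show that a given, generally misspecified, surrogate recovers the order.

We also draw on the following ideas:

- first-order conditions as a route to strict monotonicity (Edlin and Shannon, 1998);
- the conversion of good rankings into good classifiers (Narasimhan and Agarwal, 2013);
- the loss of probability information at a kink of a binary margin loss (Bartlett and Tewari, 2007);
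- the use of one predictor for many tasks (Gopalan et al., 2022).

## 3 Analyses

### 3.1 All-Threshold (AT) Loss

#### 3.1.1 Characterization of the Data Distribution

Call $\varphi$ *regular* if it is differentiable and

$$
\gamma:=\inf_uw(u)>0,\qquad\text{where } w(u):=-\varphi'(u)-\varphi'(-u).
$$

Every differentiable non-increasing $\varphi$ with $\varphi'(0)<0$ is regular, since then $w\ge-\varphi'(0)$. The squared loss is also regular.

**Theorem 1.** *Let $\phi$ be an AT loss with regular $\varphi$.*

- **(a1)** *The method is $\ell$-consistent for every submodular $\ell$ if and only if the data are stochastically ordered.*
- **(a2)** *The method is $\ell$-consistent for every single-crossing $\ell$ if and only if the data are LR-ordered.*
- **(a3)** *If the data are not stochastically ordered (resp. not LR-ordered), then no sequence of 1DTs, however obtained, satisfies $\mathcal E_\ell(a_n)\to0$ for all pinball (resp. all weighted zero-one) losses.*
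- **(a4)** *For any task $\ell$ and any $\ell$-ordered data, $\mathcal E_\ell(a_n)\to0$ whenever $\sup_nR(a_n,b^{(n)})<\infty$ and $\varepsilon(a_n,b^{(n)})\to0$.*

The CL model is LR-ordered, and all tasks in Theorem 2 of Yamasaki and Tanaka (2024) are single-crossing. Hence (a2) contains the Bayes-optimality statement of that theorem.

By (a3), no other way of learning one 1DT serves either class of tasks on more distributions. By (a4), the bias vector does not have to be learned: any fixed $b$ gives the same conclusion.

#### 3.1.2 Error Bound for Arbitrary Data

Let $W(p,p')=\sum_k|\eta_k(p)-\eta_k(p')|$ be the Wasserstein distance. A *path* is a family of PMFs $(q(s))_{s\in[1,K]}$ that is non-decreasing under $\preceq$ and has $\mu(q(s))=s$. It is *$\ell$-compatible* if some non-decreasing function of $s$ selects a Bayes label of $q(s)$.

We measure the failure of ordering by

$$
\delta_\ell=\inf_{q\ \ell\text{-compatible}}\ \mathbb E\Big[\min_sW(p(X),q(s))\Big],
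$$

with $\inf\emptyset=\infty$. Also put

$$
L_\ell=\max_{k<l,\ y<K}|g_{kl}(y+1)-g_{kl}(y)|,\qquad
\kappa=\sup_u\max_{k,l}\frac{w(u-b_k)}{w(u-b_l)}.
$$

For $\ell_{\rm zo}$ and $\ell_{\rm ab}$ one has $L_\ell=2$.

**Theorem 2.** *Let $\phi$ be an AT loss with regular $\varphi$, let $R(a,b)<\infty$, and write $\varepsilon=\varepsilon(a,b)$. Assume either that $\varphi'$ is $\beta$-Lipschitz and set $G=\sqrt{2\beta(K-1)\varepsilon}/\gamma$, or that $\varphi(u)=e^{-u}$ and set $G=\sqrt{R(a,b)\varepsilon/2}$. For every data distribution:*

- **(b1)** *$\mathcal E_\ell(a)\le L_\ell\{(1+\kappa)\delta_\ell+G\}$ for every $\ell$.*
- **(b2)** *If $\ell$ is submodular, then every path is $\ell$-compatible, so $\delta_\ell=:\delta$ does not depend on $\ell$. Moreover, $\mathcal E_\ell(a)\le L_\ell(\kappa\delta+G)$.*
- **(b3)** *$\delta_\ell=0$ for stochastically ordered data and submodular $\ell$, and for LR-ordered data and single-crossing $\ell$.*

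This covers all five differentiable functions considered by Yamasaki and Tanaka (2024):

| Loss | $\varphi(u)$ | $w(u)$ | Bound on $\kappa$ | $G$ |
|---|---|---|---|---|
| Logistic | $\log(1+e^{-u})$ | $1$ | $1$ | $\sqrt{(K-1)\varepsilon/2}$ |
| Squared | $(1-u)^2$ | $4$ | $1$ | $\sqrt{(K-1)\varepsilon}/2$ |
| Smoothed hinge | $1-2u$ if $u\le0$, else $(1-u)_+^2$ | $2+2(1-\lvert u\rvert)_+$ | $2$ | $\sqrt{(K-1)\varepsilon}$ |
| Squared hinge | $(1-u)_+^2$ | $\max(4,2+2\lvert u\rvert)$ | $1+b_{K-1}/2$ | $\sqrt{(K-1)\varepsilon}/2$ |
| Exponential | $e^{-u}$ | $2\cosh u$ | $e^{b_{K-1}}$ | $\sqrt{R(a,b)\varepsilon/2}$ |

For instance, the Logistic-AT loss satisfies, on all data,

$$
\mathcal E_{\ell_{\rm ab}}(a)\le2\delta+\sqrt{2(K-1)\{R(a,b)-R^*\}}.\tag{3}
$$

Theorem 2 also applies to the two-step estimator $(\hat a,\hat b,\hat t)$ computed from a sample. Let $U_\phi$ and $U_\ell$ be the largest deviations of the empirical surrogate and task risks from their expectations, over the model class and all thresholds. Then

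$$
\varepsilon(\hat a,\hat b)\le\inf_{\rm model}R-R^*+2U_\phi,
$$

and the generalization error exceeds the Bayes error by at most $\mathcal E_\ell(\hat a)+2U_\ell$.

**Example 1 (sharpness).** Take $\ell=\ell_{\rm ab}$. The conditional risk of label $k$ minus that of label $k+1$ is then $2\eta_k-1$. We specify PMFs by their vectors $\eta$, and let $\zeta>0$ be small.

(i) *The coefficient of $\delta$ in (3) is optimal.* Let $K=3$. Put mass $1-\zeta$ on $\eta=(\frac12-\zeta,\frac18+2\zeta)$ and mass $\zeta$ on $\eta=(\frac58,\zeta)$. The means agree, so the Logistic-AT minimizer is constant (Lemma 5 and Theorem 3). The best constant label is $1$, with excess error $\zeta/4$.

Moving the second PMF to $(\frac58,\frac18+2\zeta)$ makes the two comparable, so $\delta\le\zeta(\frac18+\zeta)$. The excess error is thus at least $2\delta/(1+8\zeta)$. Both PMFs are unimodal, so unimodality does not imply consistency.

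(ii) *The second term of (3) is optimal within a factor of two for every $K$.* Take two equally likely points with $\eta_k=\frac12\pm\zeta$ for all $k$, and let $(a,b)=(0,0)$. Then $\delta=0$, the excess error is $(K-1)\zeta$, and $R(a,b)-R^*=(K-1)(2\zeta^2+O(\zeta^4))$.

(iii) *The Exponential-AT loss admits no bound of the form constant times $\delta$.* Let $K=3$, $r\ge2$ and $\rho=1/(1+e^{2r})$. Take two equally likely points with

$$
\eta=\big(1-\rho\mp\rho,\ \tfrac12(1\pm e^{-r})\big).
$$

At $a\equiv r$ and $b=(0,r)$, the quantities $\eta_ke^{b_k-a}-(1-\eta_k)e^{a-b_k}$ equal $\mp e^{-r}$ for $k=1$ and $\pm e^{-r}$ for $k=2$. They sum to zero at each point and average to zero for each $k$. This pair is therefore stationary, and it minimizes the convex risk. Its excess error is $e^{-r}/2$, while $\delta\le\rho<e^{-2r}$. So the excess error is at least $\sqrt\delta/2$.

#### 3.1.3 Analysis for Special Instances: Logistic- and Squared-AT Losses

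For these two losses $w$ is constant, which is the linear-odd property of Patrini et al. (2016). It determines the approximation error for every task and all data.

**Theorem 3.** *Let $\phi$ be the Logistic- or Squared-AT loss, and let $R(a,b)<\infty$. For every data distribution:*

- **(c1)** *If $\varepsilon(a,b)=0$, then $\mathcal E_\ell(a)=\mathcal E_\ell(\mu\circ p)$ for every $\ell$.*
- **(c2)** *$\mathcal E_{\ell_{\rm sq}}(a)\le2G+4G^2$, with $G$ as in Theorem 2.*

The connection between the Squared-AT loss and the conditional mean is due to Yamasaki and Tanaka (2024, Theorem 4). Theorem 3 shows that the Logistic-AT loss is also $\ell_{\rm sq}$-consistent without any assumption on the data.

### 3.2 Immediate-Threshold (IT) Loss

#### 3.2.1 Ordered Bias Parameters

**Theorem 4.** *Let $\phi$ be an IT loss, with $\varphi$ differentiable, non-increasing, and $\varphi'(0)<0$.*

- **(d1)** *For positive data, the method is $\ell$-consistent for every single-crossing $\ell$ if and only if the data are LR-ordered.*
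- **(d2)** *For strictly stochastically ordered data, it is $\ell$-consistent for every submodular $\ell$.*
- **(d3)** *Statement (a4) holds for strictly $\ell$-ordered data.*

Under an ACL model with non-ordered true biases, the order constraint forces some learned biases to coincide (Yamasaki and Tanaka, 2024, Theorem 5). That paper identified such overlap as a possible source of error. By (d1), it causes no approximation error for single-crossing tasks under any ACL model.

**Example 2.** Strictness cannot be dropped from (d2). Take two equally likely points with PMFs $(2,3,1,2)/8\preceq(2,1,3,2)/8$. Both have $p_1=p_4$, and $Y$ is uniform, so the gradient of the IT risk vanishes at $(a,b)=(0,0)$. A constant 1DT thus minimizes $R$. Yet the Bayes labels are $2$ and $3$ for each of $\ell_{\rm zo}$, $\ell_{\rm ab}$ and $\ell_{\rm sq}$.

#### 3.2.2 Non-Ordered Bias Parameters

**Theorem 5.** *Let $\phi$ be the Logistic- or Exponential-IT loss, and let $K=4$. There are positive LR-ordered data, with unimodal PMFs, for which the surrogate risk without the order constraint has a minimizer, and every such minimizer has positive excess error for each of $\ell_{\rm zo}$, $\ell_{\rm ab}$ and $\ell_{\rm sq}$.*

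On the same data, the constrained method is consistent by (d1). The order constraint is therefore essential to Theorem 4.

### 3.3 Non-Differentiable Loss

**Theorem 6.** *Let $\varphi$ be convex and non-increasing, and let $\phi$ be either its AT loss or its IT loss. The following are equivalent.*

- **(e1)** *$\varphi$ is differentiable on $\mathbb R$ and $\varphi'(0)<0$.*
- **(e2)** *For every $K\ge3$, all positive LR-ordered data, and every single-crossing $\ell$, the method is $\ell$-consistent.*
- **(e3)** *For every $K\ge3$ and all data of the CL form (2), every minimizer of $R$ has zero excess error for every pinball loss.*

Pinball losses are among the tasks in Theorem 2 of Yamasaki and Tanaka (2024). So (e1) describes exactly the convex non-increasing functions for which the optimality conclusion of that theorem holds.

The failure does not require piecewise linearity: one kink anywhere suffices, even if $\varphi$ is strictly convex. With $K-1$ separate scores, by contrast, only the derivative at zero matters (Pedregosa et al., 2017).

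## 4 Comparison with Numerical Experiments

We ran no new experiments, but the results can be compared with the simulation in Section 4.1 of Yamasaki and Tanaka (2024).

Their nine distributions of types H, M and A are ACL models. Theorems 1 and 4 imply zero excess error on all nine, for all three of their tasks. This applies to the five differentiable AT losses and to the four differentiable non-increasing IT losses with ordered biases. All these reported errors do equal the Bayes error, and most of them had no earlier guarantee.

On their six distributions of types O and N, the reported squared error of the Logistic-AT loss is also optimal, as (c2) requires.

## 5 Conclusion and Future Works

We characterized the data on which smooth AT losses are Bayes optimal for two broad classes of tasks, and proved a counterpart for IT losses with ordered biases. We also identified the convex non-increasing losses with this property and bounded the error of AT losses when the order conditions fail.

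Some questions remain. The necessity statements concern classes of tasks; for a single task we have an exact description only for the two losses of Theorem 3. We give no rate for IT losses and do not treat the Squared-IT loss. The best constant in the square-root term of (3) is known only within a factor of two.

## References

- P. L. Bartlett and A. Tewari. Sparseness vs estimating conditional probabilities: Some asymptotic results. *JMLR*, 8, 2007.
- W. Cao, V. Mirjalili, and S. Raschka. Rank consistent ordinal regression for neural networks with application to age estimation. *Pattern Recognition Letters*, 140, 2020.
- W. Chu and S. S. Keerthi. New approaches to support vector ordinal regression. *ICML*, 2005.
- S. Clémençon, S. Robbiano, and N. Vayatis. Ranking data with ordinal labels: Optimality and pairwise aggregation. *Machine Learning*, 91, 2013.
- A. S. Edlin and C. Shannon. Strict monotonicity in comparative statics. *Journal of Economic Theory*, 81, 1998.
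- P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.
- A. Henzi, G.-R. Kleger, and J. F. Ziegel. Distributional (single) index models. *JASA*, 118, 2023. arXiv:2006.09219.
- S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27, 1956.
- D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.
- H.-T. Lin and L. Li. Large-margin thresholded ensembles for ordinal regression: Theory and practice. *ALT*, 2006.
- P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62, 1994.
- H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. *NeurIPS*, 2013.
- G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
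- F. Pedregosa, F. Bach, and A. Gramfort. On the consistency of ordinal regression methods. *JMLR*, 18(55), 2017.
- J. D. Rennie and N. Srebro. Loss functions for preference levels: Regression with discrete ordered labels. *IJCAI Workshop on Advances in Preference Handling*, 2005.
- K. Uematsu and Y. Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE TPAMI*, 37, 2015.
- R. Yamasaki. Optimal threshold labeling for ordinal regression methods. *TMLR*, 2023.
- R. Yamasaki and T. Tanaka. Remarks on loss function of threshold method for ordinal regression problem. arXiv:2405.13288, 2024.

## Appendix A: Proofs of Theorems

### Auxiliary Lemmas

Write $\langle p,g\rangle=\sum_yp_yg(y)$. Summation by parts gives

$$
\langle p,g\rangle=g(1)+\sum_{k=1}^{K-1}\{g(k+1)-g(k)\}\eta_k(p).\tag{4}
$$

For differentiable $\varphi$, put

$$
v_y(u)=-\partial_u\phi(u,b,y),\qquad V_b(u,p)=-\partial_uC_b(u,p)=\sum_yp_yv_y(u).
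$$

By convexity, $V_b$ is non-increasing in $u$.

Let $S$ be the support of the law of $p(X)$. Comparability under $\preceq$ or $\preceq_{\rm lr}$ is a closed condition. Hence the data are stochastically ordered (resp. LR-ordered) exactly when $S$ is a chain under $\preceq$ (resp. $\preceq_{\rm lr}$). On either kind of chain, $\mu$ is injective and the order agrees with the order of the means.

The first lemma is a version of the classical monotonicity of Bayes rules. We prove it to cover ties and zero probabilities.

**Lemma 1.** *Let $T$ be a $\preceq$-chain and $\ell$ submodular, or let $T$ be a $\preceq_{\rm lr}$-chain and $\ell$ single-crossing. There is a non-decreasing $h:\mathbb R\to[K]$ such that $h(\mu(p))$ is a Bayes label of each $p\in T$.*

*Proof.* Let $p,p'\in T$ with $\mu(p)\le\mu(p')$, and let $g=g_{kl}$ with $k<l$. We claim that

$$
\langle p,g\rangle>0\ \Longrightarrow\ \langle p',g\rangle\ge0.\tag{5}
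$$

In the submodular case this follows from (4). In the other case, the support of the negative part $g^-$ lies to the left of that of the positive part $g^+$. The LR order then gives

$$
\langle p,g^-\rangle\langle p',g^+\rangle\ge\langle p,g^+\rangle\langle p',g^-\rangle.
$$

This rules out $\langle p,g^+\rangle>\langle p,g^-\rangle$ and $\langle p',g^-\rangle>\langle p',g^+\rangle$ holding together, which proves (5).

Let $j(p)$ be the smallest Bayes label of $p$, and define the non-decreasing function

$$
h(s)=\max\big(\{1\}\cup\{j(p):p\in T,\ \mu(p)\le s\}\big).
$$

Fix $p'\in T$, and put $k=j(p')$ and $l=h(\mu(p'))\ge k$. If $l>k$, then $l=j(p)$ for some $p\in T$ with $\mu(p)\le\mu(p')$. Minimality of $j(p)$ gives $\langle p,g_{kl}\rangle>0$. By (5), $l$ is at least as good as $k$ at $p'$, so it is a Bayes label of $p'$. ∎

**Lemma 2.** *Let $b\in\mathcal B$, $u\in\mathbb R$ and $p\preceq p'$. Then $V_b(u,p')-V_b(u,p)\ge D(p,p')$, where*

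$$
D(p,p')=\begin{cases}\gamma W(p,p')&\text{for the losses of Theorem 1},\\ |\varphi'(0)|\min_k\{\eta_k(p')-\eta_k(p)\}&\text{for the losses of Theorem 4}.\end{cases}
$$

*Proof.* For an AT loss, $v_{k+1}(u)-v_k(u)=w(u-b_k)$. By (4),

$$
V_b(u,p)=\sum_k\{\varphi'(b_k-u)+w(u-b_k)\eta_k(p)\},\tag{6}
$$

which gives the claim.

For an IT loss,

$$
v_y(u)=-\mathbb 1(y>1)\varphi'(u-b_{y-1})+\mathbb 1(y<K)\varphi'(b_y-u).
$$

Both summands are non-decreasing in $y$, because $b$ is ordered and $\varphi'$ is non-positive and non-decreasing. The increments $v_{k+1}(u)-v_k(u)$ are therefore non-negative. Their sum is $-\varphi'(u-b_{K-1})-\varphi'(b_1-u)$. At least one of these two arguments is non-positive, so the sum is at least $|\varphi'(0)|$. Now apply (4). ∎

**Lemma 3.** *For the losses of Theorems 1 and 4, suppose that $\sup_nR(a_n,b^{(n)})<\infty$ and $\varepsilon(a_n,b^{(n)})\to0$. Then $V_n(X):=V_{b^{(n)}}(a_n(X),p(X))\to0$ in probability.*

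*Proof.* Let $\lambda(p)$ be the smallest positive coordinate of $p$. The function $C_b(u,p)$ is a non-negative combination of terms $\varphi(\pm(u-b_k))$. The weights sum to at most $K-1$, and each nonzero weight is at least $\lambda(p)$.

Fix $\zeta>0$ and $M>\varphi(0)$. The interval $J=\{\varphi\le M\}$ is bounded below, since $\varphi'(0)<0$. If it is unbounded above, then $\varphi'\le0$ everywhere. In either case $\varphi'$ is continuous, monotone and bounded on $J+[-1,1]$, and hence uniformly continuous there. Choose $r\in(0,1]$ such that

$$
|\varphi'(s+s')-\varphi'(s)|\le\frac{\zeta}{2(K-1)}\qquad\text{for } s\in J,\ |s'|\le r.
$$

Suppose that $C_b(u,p)\le M\lambda(p)$. Then every argument with nonzero weight lies in $J$. So $V_b(\cdot,p)$ stays within $\zeta/2$ of $V_b(u,p)$ on $[u-r,u+r]$. If also $|V_b(u,p)|\ge\zeta$, a step of length $r$ in the descent direction lowers $C_b$ by at least $r\zeta/2$.

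Markov's inequality now gives

$$
\Pr(|V_n(X)|\ge\zeta)\le\frac{2\varepsilon(a_n,b^{(n)})}{r\zeta}+\Pr\big(\lambda(p(X))<M^{-1/2}\big)+\frac{R(a_n,b^{(n)})}{M^{1/2}}.
$$

Let $n\to\infty$ and then $M\to\infty$. ∎

**Lemma 4.** *Let $f^*$ be a Bayes classifier and $\iota=\Pr(f^*(X)<f^*(X'),\ a(X)\ge a(X'))$. Then $\mathcal E_\ell(a)\le2(K-1)(\max\ell)\sqrt\iota$.*

*Proof.* Fix $\zeta>\sqrt\iota$ and $k\in[K-1]$. Put

$$
A(t)=\Pr(f^*(X)\le k,\ a(X)\ge t),\qquad B(t)=\Pr(f^*(X)>k,\ a(X)\le t).
$$

Independence gives $A(t)B(t)\le\iota$.

Let $t_k=\sup\{t:A(t)>\zeta\}\in[-\infty,\infty)$. Then $\Pr(f^*(X)\le k,\ a(X)>t_k)\le\zeta$. If $t_k$ is finite, left-continuity gives $A(t_k)\ge\zeta$, so $B(t_k)\le\zeta$. If $t_k=-\infty$, then $B(t_k)=0$.

The events $\{a(X)>t_k\}$ and $\{f^*(X)>k\}$ thus differ with probability at most $2\zeta$. The non-decreasing labeling $h(u)=1+\sum_k\mathbb 1(u>t_k)$ therefore satisfies $\Pr(h(a(X))\ne f^*(X))\le2(K-1)\zeta$. Let $\zeta\downarrow\sqrt\iota$. ∎

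**Lemma 5.** *For positive data and non-increasing, non-constant $\varphi$, the AT and IT risks attain $R^*$.*

*Proof.* Convexity gives $\varphi(u)\to\infty$ as $u\to-\infty$. For $b\in\mathcal B$,

$$
C_b(u,p)\ge p_1\varphi(-u)+p_K\varphi(u-b_{K-1})\ge2\min(p_1,p_K)\,\varphi(-b_{K-1}/2).
$$

The function $b\mapsto\mathbb E[\inf_uC_b(u,p(X))]$ is finite and convex on $\mathbb R^{K-1}$, hence continuous. By the display it is coercive on $\mathcal B$, so it has a minimizer $\bar b\in\mathcal B$.

The first inequality also shows that $C_{\bar b}(\cdot,p(X))$ is a.s. coercive. Let $\bar a(X)$ be its smallest minimizer. This is measurable, since $\bar a(X)\le u$ exactly when the right derivative at $u$ is non-negative. The pair $(\bar a,\bar b)$ attains $R^*$. ∎

### Proof of Theorems 1 and 4

**Proof of (a4) and (d3).** Let $f^*$ be as in Definition 2, and write $p=p(X)$ and $p'=p(X')$. On the event $\{f^*(X)<f^*(X')\}$ we have $D(p,p')>0$ a.s., and this variable does not depend on $n$.

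If in addition $a_n(X)\ge a_n(X')$, then monotonicity in $u$ and Lemma 2 give

$$
V_n(X')\ge V_{b^{(n)}}(a_n(X),p')\ge V_n(X)+D(p,p').
$$

By Lemma 3, $V_n(X')-V_n(X)\to0$ in probability. Hence the probability $\iota$ of Lemma 4 tends to zero, and $\mathcal E_\ell(a_n)\to0$.

**Proof of sufficiency in (a1), (a2), (d1) and (d2).** Lemma 1 with $T=S$ gives a Bayes classifier $f^*=h\circ\mu\circ p$. If $f^*(X)<f^*(X')$, then $\mu(p)<\mu(p')$, so $p\preceq p'$ and $p\ne p'$. The data are thus $\ell$-ordered. Under the hypothesis of (d2), they are strictly $\ell$-ordered.

For positive LR-ordered data, the ratio $p'_y/p_y$ is non-decreasing and not constant. Hence $p_1p'_K>p_Kp'_1$, and (1) gives $p\ll p'$. These data are also strictly $\ell$-ordered.

Any sequence with $R(a_n,b^{(n)})\to R^*$ has eventually bounded risk and $\varepsilon(a_n,b^{(n)})\to0$. So (a4) or (d3) applies.

**Proof of (a3), and hence of necessity in (a1), (a2) and (d1).** Suppose that $\mathcal E_\ell(a_n)\to0$, and that $p,p'\in S$ have unique Bayes labels $j<j'$. On small neighborhoods $U$ of $p$ and $U'$ of $p'$, these labels beat all others by a fixed positive margin.

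Choose non-decreasing labelings of $a_n$ whose risks tend to the Bayes error. The probability that they miss the Bayes label on $U$ or $U'$ tends to zero. Therefore

$$
\Pr\big(p(X)\in U,\ p(X')\in U',\ a_n(X)\ge a_n(X')\big)\to0.
$$

Suppose that a second task also has vanishing excess error and orders the unique Bayes labels of $p,p'$ in the opposite way. After shrinking $U$ and $U'$, the same limit holds with $a_n(X)\le a_n(X')$. Adding the two gives $\Pr(p(X)\in U)\Pr(p(X)\in U')=0$, contrary to $p,p'\in S$. It remains to find two such tasks for an incomparable pair.

For $\ell_\theta$ we have $\langle p,g_{k,k+1}\rangle=\eta_k(p)-\theta$. If $\theta$ equals no $\eta_i(p)$, the unique Bayes label is $1+\#\{i:\eta_i(p)>\theta\}$. When $\eta_k(p)<\eta_k(p')$, all but finitely many $\theta$ between these values give $j\le k<j'$. A $\preceq$-incomparable pair has such an index in each direction.

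For a weighted zero-one loss, the Bayes labels maximize $c_yp_y$. Suppose that $p_kp'_l>p_lp'_k$ with $k<l$. Take $c_k=1$, take $c_l$ strictly between $p'_k/p'_l$ and $p_k/p_l\in(0,\infty]$, and set the other weights to zero. The unique Bayes labels of $p$ and $p'$ are then $k$ and $l$. An LR-incomparable pair has such indices in each direction. ∎

### Proof of Theorem 2

**Bound on the derivative.** We first show that

$$
\mathbb E|V_b(a(X),p(X))|\le\gamma G.\tag{7}
$$

If $\varphi'$ is $\beta$-Lipschitz, then $V_b(\cdot,p)$ is $\beta(K-1)$-Lipschitz. One gradient step gives

$$
V_b(u,p)^2\le2\beta(K-1)\{C_b(u,p)-\inf C_b(\cdot,p)\}.\tag{8}
$$

For the exponential loss, write $C_b(u+r,p)=Ae^{-r}+Be^r$ with $A,B\ge0$. Then $V_b(u,p)=A-B$ and $C_b(u,p)-\inf C_b(\cdot,p)=(\sqrt A-\sqrt B)^2$. So (8) holds with $2C_b(u,p)$ in place of $2\beta(K-1)$. In both cases (7) follows from the Cauchy–Schwarz inequality.

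**Proof of (b1) and (b2).** Fix an $\ell$-compatible path $q$ with Bayes selection $h$. For submodular $\ell$, every path is compatible by Lemma 1. Since $W(q(s),q(s'))=|s-s'|$, equation (6) shows that $V_b(u,q(s))$ is continuous and strictly increasing in $s$. Define

$$
\sigma(u)=\min\big(\{s\in[1,K]:V_b(u,q(s))\ge0\}\cup\{K\}\big).
$$

This function is non-decreasing. Moreover, $V_b(u,q(\sigma(u)))$ is non-negative if $\sigma(u)<K$ and non-positive if $\sigma(u)>1$. We use the labeling $h\circ\sigma$.

Fix $u$ and $p$, and put $\hat q=q(\sigma(u))$ and $z=|V_b(u,p)|/\gamma$. Split $W=W_++W_-$, where

$$
W_\pm(p,p')=\sum_k\big(\pm\{\eta_k(p)-\eta_k(p')\}\big)_+.
$$

Let $s$ minimize $W(p,q(s))$, and put $d_\pm=W_\pm(p,q(s))$ and $d=d_++d_-$.

Suppose that $s>\sigma(u)$. Let $\underline w$ and $\overline w$ be the smallest and largest of the numbers $w(u-b_k)$. By (6),

$$
\underline w\,\{s-\sigma(u)\}\le V_b(u,q(s))-V_b(u,\hat q)\le V_b(u,q(s))\le V_b(u,p)+\overline w\,d_-.
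$$

Hence $s-\sigma(u)\le z+\kappa d_-$. Since $\hat q\preceq q(s)$, it follows that

$$
W_+(p,\hat q)\le d_++\kappa d_-+z,\qquad W_-(p,\hat q)\le d_-.
$$

The case $s<\sigma(u)$ is symmetric, and the case $s=\sigma(u)$ is immediate. As $\kappa\ge1$, in all cases

$$
\max\{W_+(p,\hat q),W_-(p,\hat q)\}\le\kappa d+z,\qquad W(p,\hat q)\le(1+\kappa)d+z.\tag{9}
$$

Let $j=h(\sigma(u))$, let $j^*$ be a Bayes label of $p$, and put $g=\ell(j,\cdot)-\ell(j^*,\cdot)$. Since $j$ is a Bayes label of $\hat q$, we have $\langle\hat q,g\rangle\le0$. By (4), the conditional excess error satisfies

$$
\langle p,g\rangle\le\sum_k\{g(k+1)-g(k)\}\{\eta_k(p)-\eta_k(\hat q)\}\le L_\ell W(p,\hat q).
$$

For submodular $\ell$, the increments of $g$ have a common sign, so $W$ may be replaced by $\max(W_+,W_-)$.

Insert (9), set $u=a(X)$ and $p=p(X)$, and take expectations using (7). Taking the infimum over $q$ proves both bounds.

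**Proof of (b3).** Add the point masses at $1$ and $K$ to $S$. The result is a compact chain $T$ in the relevant order. For $s\in\mu(T)$, let $q(s)$ be its element of mean $s$. Extend $q$ affinely across each gap of $\mu(T)$ in $[1,K]$.

The expressions defining either order are affine in each PMF separately. Take $s<s'$. If both lie in the closure of one gap, each such expression for $(q(s),q(s'))$ is a positive multiple of its value at the endpoints. Otherwise, each element of $T$ used to form $q(s)$ precedes or equals each element used to form $q(s')$.

In both cases the order is preserved. So $q$ is a path through all of $S$ and is a chain in the relevant order. It is $\ell$-compatible by Lemma 1, which gives $\delta_\ell=0$. ∎

### Proof of Theorem 3

Since $w\equiv\gamma$, equation (6) reads

$$
V_b(u,p)=\gamma\{\mu(p)-m_b(u)\},\qquad m_b(u)=1-\gamma^{-1}\sum_k\varphi'(b_k-u).
$$

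The function $m_b$ is continuous and strictly increasing. By (8), the variable $Z=|\mu(p(X))-m_b(a(X))|$ satisfies $\mathbb E[Z^2]\le G^2$.

**Proof of (c1).** Here $Z=0$ a.s. The non-decreasing labelings of $a$ and of $\mu\circ p$ therefore give the same classifiers.

**Proof of (c2).** Let $j$ be the element of $[K]$ nearest to $m_b(a(X))$, with ties rounded upward. This is a non-decreasing labeling of $a$. A Bayes label $j^*$ is an element nearest to $\mu=\mu(p(X))$. We have $|j^*-\mu|\le\frac12$ and $|j-\mu|\le|j^*-\mu|+2Z$. The conditional excess error is thus

$$
(j-\mu)^2-(j^*-\mu)^2\le2Z+4Z^2.
$$

Take expectations. ∎

### Proof of Theorem 5

Give three points $x_0,x_1,x_2$ the masses $1-2m,m,m$ and the PMFs

$$
p^0\propto(108,9,3,1),\qquad p^1\propto(\zeta,9,3,1),\qquad p^2\propto(\zeta^2,9\zeta,3,1).
$$

For small $\zeta>0$, these are positive, unimodal and LR-increasing. At $\zeta=0$, the mode, median and mean of $p^1$ are $2,2,31/13$, and those of $p^2$ are $3,3,13/4$. So for small $\zeta$, their unique Bayes labels are $2$ and $3$ in all three tasks.

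The loss is invariant under a common shift of $a$ and $b$. We may therefore normalize by $a(x_0)=0$ and let $b$ range over $\mathbb R^3$.

Put $\Lambda(u)=\varphi'(-u)/\varphi'(u)$. This equals $e^u$ for the logistic loss and $e^{2u}$ for the exponential loss. The function

$$
b\mapsto C_b(0,p^0)=\sum_{k=1}^3\{p^0_k\varphi(b_k)+p^0_{k+1}\varphi(-b_k)\}
$$

is strictly convex and coercive. Its minimizer $b^0$ satisfies $\Lambda(b^0_k)=p^0_k/p^0_{k+1}$, and these ratios are $12,3,3$.

Take $b=b^0$, define $t$ by $\Lambda(t)=4$, and put $r=t-b^0_2=t-b^0_3$. Then $\Lambda(r)=4/3$, so

$$
3v_3(t)+v_4(t)=3\varphi'(-r)-4\varphi'(r)=0.
$$

Also, $\Lambda(t-b^0_1)=\frac13<\frac34=\Lambda(b^0_2-t)$, which gives

$$
v_2(t)=\varphi'(b^0_2-t)-\varphi'(t-b^0_1)>0.
$$

The function $3v_3+v_4$ is strictly decreasing. Hence some $t'$ slightly above $t$ satisfies

$$
3v_3(t')+v_4(t')<0<9v_2(t')+3v_3(t')+v_4(t').
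$$

Fix $\zeta$ small enough that

$$
V_b(t',p^2)<0<V_b(t',p^1)\tag{10}
$$

holds at $b=b^0$. By continuity it holds in a neighborhood of $b^0$.

For each $m\in(0,\frac12)$, the risk is coercive in $(a(x_1),a(x_2),b)$, so minimizers $(\bar a,\bar b)$ exist. Comparison with $(a,b)=(0,b^0)$ gives

$$
C_{\bar b}(0,p^0)\le C_{b^0}(0,p^0)+O(m).
$$

Thus $\bar b\to b^0$ as $m\to0$, uniformly over the minimizers. For small $m$, (10) forces $\bar a(x_2)<t'<\bar a(x_1)$. No non-decreasing labeling can then assign $2$ to $x_1$ and $3$ to $x_2$. ∎

### Proof of Theorem 6

Theorems 1 and 4 give (e1)⇒(e2). The CL data in (2) are positive and LR-ordered, which gives (e2)⇒(e3). We now assume that (e1) fails and construct a counterexample to (e3).

Subtracting a constant from $\varphi$ does not change the minimizers, so assume $\inf\varphi=0$. Let $X$ be standard normal and let $\xi$ be independent standard logistic noise. For $\Delta>0$ put

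$$
Y=h_{\rm thr}\big(X+\xi/\Delta;(0,1,\dots,K-2)\big).
$$

These are CL data. If $\varphi(0)=0$, then $(a,b)=(0,0)$ is a minimizer. Its excess error for $\ell_{1/2}$ is positive, because the conditional median is not constant.

Assume from now on that $\varphi(0)>0$. Then $\varphi'_+(0)<0$, where $\varphi'_\pm$ denote the one-sided derivatives. The failure of (e1) therefore means that $\varphi'_-(c)<\varphi'_+(c)\le0$ for some $c$. Minimizers exist by Lemma 5.

**Step 1: the biases can be forced apart.** Choose $r>0$ with $\varphi(r)>0$, and choose $K\ge3$ with $2r(K-2)\ge|c|$. Let $Y_0=h_{\rm thr}(X;(0,\dots,K-2))$. Then $\Pr(Y\ne Y_0)\to0$ as $\Delta\to\infty$.

For fixed $M>0$, consider $a(X)=M(Y_0-\frac32)$ and $b_k=M(k-1)$. The loss of this pair is bounded, and it is at most $(K-1)\varphi(M/2)$ when $Y=Y_0$. Letting $\Delta\to\infty$ and then $M\to\infty$ shows that $R^*\to0$ as $\Delta\to\infty$.

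On the other hand, suppose that $b_y-b_{y-1}\le2r$ for some $y\in\{2,\dots,K-1\}$. By convexity and monotonicity, for every $u$,

$$
\phi(u,b,y)\ge\varphi(u-b_{y-1})+\varphi(b_y-u)\ge2\varphi(r).
$$

Then $R(a,b)\ge2\varphi(r)\Pr(Y=y)$, and this lower bound has a positive limit as $\Delta\to\infty$.

We can thus fix $\Delta$ so large that every minimizer $(\bar a,\bar b)$ has all gaps greater than $2r$. In particular, $t:=\bar b_{K-1}+c\ge0$.

**Step 2: the 1DT is constant on an interval.** Let $D_-(x)$ and $D_+(x)$ be the one-sided derivatives of $C_{\bar b}(\cdot,p(x))$ at $t$. They are continuous in $x$. The term $\varphi(u-\bar b_{K-1})$ has positive weight and a kink at $u=t$, so $D_-(x)<D_+(x)$ for all $x$.

As $x\to+\infty$, $p(x)$ concentrates on $K$. All terms of $\phi(\cdot,\bar b,K)$ are non-increasing, so

$$
\lim_{x\to+\infty}D_-(x)\le\varphi'_-(c)<0.
$$

As $x\to-\infty$, $p(x)$ concentrates on $1$. All terms of $\phi(\cdot,\bar b,1)$ are non-decreasing and $t\ge0$, so

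$$
\lim_{x\to-\infty}D_+(x)\ge-\varphi'_-(-t)>0.
$$

The open sets $\{D_-<0\}$ and $\{D_+>0\}$ are thus non-empty, and they cover $\mathbb R$. By connectedness, their intersection contains an open interval $I$. For $x\in I$, the unique minimizer of $C_{\bar b}(\cdot,p(x))$ is $t$. Hence $\bar a=t$ almost everywhere on $I$.

**Step 3: a task that splits this interval.** Choose $x_0\in I$ and put $\theta=\eta_1(p(x_0))$. The function $x\mapsto\eta_1(p(x))$ is strictly increasing. Under $\ell_\theta$, label $1$ is therefore the unique Bayes label for $x<x_0$ and is not a Bayes label for $x>x_0$.

Each of the $K$ constant labels on $I$ incurs positive excess error. Hence $\mathcal E_{\ell_\theta}(\bar a)>0$, and (e3) fails. ∎
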